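# Feasible second-order limit points of an augmented Lagrangian method for cardinality-constrained problems under a Carathéodory-type condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the second-order safeguarded augmented Lagrangian method for *mathematical programs with cardinality constraints* (MPCaC), in which at most $\alpha$ variables may be nonzero. Medeiros, Ribeiro, Sachine and Secchin obtained second-order stationarity of its accumulation points by assuming feasibility, a relaxed constant rank condition and a generalized Kurdyka–Łojasiewicz (GKL) inequality. We prove that an accumulation point satisfying a Carathéodory-type condition obeys the cardinality constraint and is stationary for the infeasibility of the other constraints alone. For consistent linear constraints of rank at most $\alpha$, every accumulation point is feasible and second-order stationary. This fails for the first-order method, and the rank bound is exact for every matrix with dependent but pairwise independent columns. If the constraints depend on at most $\alpha$ linear forms, bounded iterates lie within $O(\rho^{-1/4})$ of the $\alpha$-sparse vectors, where $\rho$ is the penalty parameter. The exponent is optimal. Finally, under a weaker constraint qualification and without GKL, feasible accumulation points are second-order stationary for a convex combination of the objective and an explicit function. Under GKL, the combination reduces to the objective.

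## 1 Introduction

We are concerned with the *mathematical program with cardinality constraints* (MPCaC)

$$\text{minimize}\quad f(x)\quad\text{subject to}\quad g(x)\le0,\quad h(x)=0,\quad x\in X,\quad \|x\|_0\le\alpha. \tag{1}$$

The functions $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^p$ are $C^2$, the integer $\alpha$ satisfies $0<\alpha<n$, and $\|x\|_0$ counts the nonzero entries of $x$. The set $X=\{x\mid x_i\ge0,\ i\in N\}$ holds optional sign constraints, which will not be penalized. Following [14, 18], smooth methods are applied to the reformulation

$$\begin{array}{ll}\text{minimize}&f(x)\\ \text{subject to}&g(x)\le0,\quad h(x)=0,\quad x\in X,\\ &n-\alpha-e^Ty\le0,\quad y\le e,\quad x*y=0.\end{array}\tag{2}$$

Kanzow, Raharja and Schwartz [18, 19] analyzed the first-order safeguarded augmented Lagrangian (AL) method on (2). The work closest to ours is that of Medeiros, Ribeiro, Sachine and Secchin [21], who treated the second-order method of [1] with $N=\emptyset$. Their main result [21, Theorem 6] gives a tailored weak second-order necessary condition, MPCaC-WSONC, at an accumulation point under three hypotheses: the point is feasible, it satisfies the constraint qualification (CQ) MPCaC-RCRCQ, and the infeasibility measure satisfies a GKL inequality. For standard nonlinear programs, the CQs needed by this method were weakened in [6, 4, 3], again at points assumed to be feasible.

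Feasibility is a substantial hypothesis here. Problem (2) is nonconvex, and its infeasibility measure can have infeasible stationary points even with a single linear equation. The usual remedies are to solve the subproblems globally [10] or to use a known feasible point [20]. One can also keep the cardinality constraint in the subproblems [17, 11]. The iterates are then sparse, but stationarity of the infeasibility on the sparse set does not ensure the other constraints. For instance, $(\frac12,\frac12,0)$ locally minimizes the residual of $x_1+x_2=1$, $x_3=1$ among 2-sparse vectors.

We show that the curvature test already present in the method of [21] can supply feasibility. Our results are the following.

- Under a pointwise *Carathéodory condition*, an accumulation point is $\alpha$-sparse and is stationary on all of $X$ for the infeasibility of $g\le0$, $h=0$. For consistent linear constraints of rank at most $\alpha$, all three hypotheses of [21, Theorem 6] can be deleted.
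- For every matrix of larger rank whose columns are dependent but pairwise independent, there is a feasible problem on which the method can accumulate only at infeasible points.
- If $g$ and $h$ depend on at most $\alpha$ linear forms, bounded iterates are within $O(\rho_k^{-1/4})$ of the $\alpha$-sparse vectors. The constant does not depend on $g$ and $h$, and the exponent is optimal.
- At feasible points, MPCaC-RCRCQ can be weakened to AM-regularity plus weak constant rank. Under these conditions, we identify the stationarity that remains without GKL.

We know of no earlier feasibility result of this kind for (2), but the underlying principle has precedents. Chen, Xu and Ye [15] used the curvature of the $\ell_p$ penalty to bound the support of local minimizers. For Burer–Monteiro factorizations above the Barvinok–Pataki rank, second-order conditions generically give optimality [13] and feasibility [16]. Our observation is that the squared penalty of $x*y=0$ has enough negative curvature to reach exactly the bound in Carathéodory's theorem.

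Sect. 2 introduces the conditions we use. Sect. 3 presents the method and its convergence. Sect. 4 examines the sharpness of the results, and Sect. 5 concludes.

**Notation.** We write $x*y$ for the componentwise product, $z_+$ for the positive part, $e$ for the vector of ones, $e_i$ for the canonical vectors and $\|\cdot\|$ for the Euclidean norm. We set $S(x)=\{i\mid x_i\ne0\}$, $I_0(x)=\{i\mid x_i=0\}$, $I_g(x)=\{j\mid g_j(x)=0\}$ and $B(x)=N\cap I_0(x)$. For a function of $x\in X$, or of $(x,y)$, the symbol $\nabla^X$ denotes its gradient with each derivative in $x_i$, $i\in B(x)$, replaced by its minimum with $0$. Thus $\nabla^X=\nabla$ if $N=\emptyset$.

## 2 Stationarity and a Carathéodory condition for MPCaC problems

Let $\Omega$ be the feasible set of (1) and let $\bar x\in\Omega$. Call $(\mu,\lambda,\gamma)\in\mathbb R^m_+\times\mathbb R^p\times\mathbb R^n$ *admissible* if $\mu_j=0$ for $j\notin I_g(\bar x)$ and $\gamma_i=0$ for $i\in S(\bar x)$. Define

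$$\begin{aligned}
K(x,\bar x)&=\{\nabla g(x)\mu+\nabla h(x)\lambda+\gamma\mid(\mu,\lambda,\gamma)\text{ admissible}\},\\
C^W(x,\bar x)&=\{d\mid\nabla g_j(x)^Td=0,\ j\in I_g(\bar x);\ \nabla h(x)^Td=0;\ S(d)\subset S(\bar x)\},\\
D(x,\mu,\lambda)&=\textstyle\sum_j\mu_j\nabla^2g_j(x)+\sum_i\lambda_i\nabla^2h_i(x).
\end{aligned}$$

**Definition 1** ([21]). *Let $\phi$ be $C^2$ near $\bar x\in\Omega$. Then $\bar x$ is an* MPCaC-WSONC point for $\phi$ *if some admissible multiplier satisfies*

$$\nabla\phi(\bar x)+\nabla g(\bar x)\mu+\nabla h(\bar x)\lambda+\gamma=0,\qquad \nabla^2\phi(\bar x)+D(\bar x,\mu,\lambda)\succeq0\ \text{ on }C^W(\bar x,\bar x).$$

*We omit "for $\phi$" when $\phi=f$.*

The equation alone is M-stationarity. Sign constraints need no multipliers of their own, since they are active only on $I_0(\bar x)$.

**Definition 2.** *For $\mathcal I\subset I_g(\bar x)$, consider the family formed by $\nabla g_j(x)$, $j\in\mathcal I$, all $\nabla h_i(x)$, and $e_i$, $i\in I_0(\bar x)$. The point $\bar x\in\Omega$ satisfies*

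- MPCaC-RCRCQ [21] *if, for every $\mathcal I$, this family has constant rank near $\bar x$;*
- MPCaC-WCR *if this holds for $\mathcal I=I_g(\bar x)$;*
- MPCaC-AM-regularity [19] *if $\limsup_{x\to\bar x}K(x,\bar x)\subset K(\bar x,\bar x)$.*

The second condition is the tailored form of the weak constant rank condition of [8]. MPCaC-RCRCQ implies MPCaC-WCR by definition, and MPCaC-AM-regularity by [21, Theorem 3].

The two together are strictly weaker than MPCaC-RCRCQ. Take $\alpha=2$, $\bar x=(1,1,0)$, $u=x-\bar x$ and $g=(u_1,\ u_1+u_2^2,\ u_2)$. The full family has rank three, and the Mangasarian–Fromovitz condition for $g\le0$, $x_3=0$ gives AM-regularity. The rank is not constant for $\mathcal I=\{1,2\}$.

The next lemma allows us to take limits without bounded multipliers. It adapts constant rank arguments from [2, 6].

**Lemma 1.** *Let $\bar x\in\Omega$ satisfy MPCaC-AM-regularity and MPCaC-WCR, and let $\phi$ be $C^2$ near $\bar x$. Suppose that $x^k\to\bar x$, $a^k\to\nabla\phi(\bar x)$, $M_k\to\nabla^2\phi(\bar x)$, and that admissible multipliers satisfy*

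$$a^k+\nabla g(x^k)\mu^k+\nabla h(x^k)\lambda^k+\gamma^k=0,\qquad M_k+D(x^k,\mu^k,\lambda^k)\succeq0\ \text{ on }C^W(x^k,\bar x).$$

*Then $\bar x$ is an MPCaC-WSONC point for $\phi$.*

*Proof.* AM-regularity gives an admissible $(\mu,\lambda,\gamma)$ solving the equation of Definition 1. By MPCaC-WCR, the orthogonal projector $\Pi(x)$ onto $C^W(x,\bar x)$ is $C^1$ near $\bar x$. Fix $d\in C^W(\bar x,\bar x)$, and put $V(x)=\Pi(x)d$ and $U(x)=V'(x)V(x)$.

Let $c$ be one of the functions $g_j$ ($j\in I_g(\bar x)$), $h_i$, or $x_i$ ($i\in I_0(\bar x)$). Differentiating $\nabla c^TV=0$ along $V$ gives $V^T\nabla^2c\,V=-\nabla c^TU$. Weighting these identities by the multipliers yields

$$V(x^k)^TD(x^k,\mu^k,\lambda^k)V(x^k)=(a^k)^TU(x^k)\ \longrightarrow\ \nabla\phi(\bar x)^TU(\bar x)=d^TD(\bar x,\mu,\lambda)d.$$

Test the semidefiniteness hypothesis with $V(x^k)$ and let $k\to\infty$. □

We now turn to points that need not be feasible. The infeasibility of the constraints $g\le0$, $h=0$ and its generalized Hessian are

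$$P(x)=\tfrac12\|g(x)_+\|^2+\tfrac12\|h(x)\|^2,$$

$$W(x)=\nabla h(x)\nabla h(x)^T+\sum_{j:\,g_j(x)\ge0}\nabla g_j(x)\nabla g_j(x)^T+D(x,g(x)_+,h(x)).$$

**Definition 3.** *A point $x\in X$ satisfies the* Carathéodory condition *if at least one of the following holds:*

(C1) *$x_i\,\partial_iP(x)\ge0$ for some $i\in S(x)$;*

(C2) *for every $F\subset S(x)$ with $|F|=\alpha+1$, there is $d$ with $S(d)\subset F$ such that*

$$\nabla P(x)^Td=0\quad\text{and}\quad d^TW(x)d+3\sum_{i\in F}\frac{\partial_iP(x)}{x_i}\,d_i^2<0.$$

The condition involves neither $f$ nor $y$. It can often be checked by counting dimensions. We say that the constraints have *linear rank at most $\alpha$* if there is a matrix $A$ of rank at most $\alpha$ such that $g(x+d)=g(x)$ and $h(x+d)=h(x)$ for all $x$ and all $d\in\ker A$. For affine constraints, this means that their gradients span a space of dimension at most $\alpha$. The sign constraints in $X$ are not counted.

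**Lemma 2.** *The Carathéodory condition holds at $x\in X$ in each of the following cases:*

(a) *$\|x\|_0\le\alpha$;*

(b) *the rank of $\{\nabla h_i(x)\}_{i=1}^p\cup\{\nabla g_j(x)\mid g_j(x)\ge0\}$ plus the number of positive eigenvalues of $D(x,g(x)_+,h(x))$ is at most $\alpha$;*

(c) *the constraints have linear rank at most $\alpha$.*

*Proof.* In case (a), condition (C2) is vacuous. In the other cases, assume that (C1) fails and fix $F$. All quotients $\partial_iP(x)/x_i$, $i\in F$, are negative. It therefore suffices to find $d\ne0$ supported in $F$ with $\nabla P(x)^Td=0$ and $d^TW(x)d\le0$.

In case (b), consider the vectors supported in $F$ and orthogonal to the listed gradients. They form a space whose dimension exceeds the number of positive eigenvalues of $D(x,g(x)_+,h(x))$. This matrix is not positive definite on that space, which provides $d$.

In case (c), take any nonzero $d\in\ker A$ supported in $F$. □

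For example, (b) holds everywhere if $h$ is affine, each $g_j$ is concave and $m+p\le\alpha$.

## 3 Convergence of the augmented Lagrangian method without assuming feasibility

Write $w=(x,y)$ and collect the penalized constraints of (2) in

$$G(w)=\big(g(x),\ n-\alpha-e^Ty,\ y-e\big),\qquad H(w)=\big(h(x),\ x*y\big).$$

Their infeasibility is $\Phi=\frac12\|G_+\|^2+\frac12\|H\|^2$. Given $\rho_k>0$ and estimates $\bar u^k=(\bar\mu^k,\bar\mu^{e,k},\bar\mu^{y,k})\ge0$ and $\bar z^k=(\bar\lambda^k,\bar\gamma^k)$, the subproblem is to minimize

$$L_k(w)=f(x)+\frac{\rho_k}{2}\left(\left\|\big(G(w)+\bar u^k/\rho_k\big)_+\right\|^2+\left\|H(w)+\bar z^k/\rho_k\right\|^2\right)$$

over $X\times\mathbb R^n$. The multipliers at a point $w^k$ are

$$(\mu^k,\mu^{e,k},\mu^{y,k})=\big(\bar u^k+\rho_kG(w^k)\big)_+,\qquad(\lambda^k,\gamma^k)=\bar z^k+\rho_kH(w^k).$$

Given $\varepsilon_k>0$, call the constraint $G_j\le0$ *marked* if $\bar u_j^k+\rho_kG_j(w^k)\ge-\varepsilon_k\sqrt{\rho_k}$. An unmarked constraint has zero multiplier. The approximate Hessian used in [1, 21] is the quadratic form

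$$\begin{aligned}Q_k(d,v)={}&d^T\big(\nabla^2f(x^k)+D(x^k,\mu^k,\lambda^k)\big)d+2\sum_i\gamma_i^kd_iv_i\\&+\rho_k\Big(\|\nabla h(x^k)^Td\|^2+\|y^k*d+x^k*v\|^2+\sum_{j\text{ marked}}\big(\nabla G_j(w^k)^T(d,v)\big)^2\Big).\end{aligned}$$

A point $w^k\in X\times\mathbb R^n$ is accepted if it passes two tests:

- **first-order condition**
$$\|\nabla^XL_k(w^k)\|_\infty\le\varepsilon_k;\tag{3}$$
- **second-order condition**
$$Q_k(d,v)\ge-\varepsilon_k\|(d,v)\|^2\quad\text{whenever }d_i=0\text{ for all }i\in B(x^k).\tag{4}$$

---

**Algorithm 1** Second-order safeguarded AL method

Fix $\tau\in[0,1)$, $\theta>1$, $\rho_1>0$, tolerances $\varepsilon_k\downarrow0$ and a bounded box for the estimates. For $k=1,2,\dots$:

*Step 1.* Choose $(\bar u^k,\bar z^k)$ in the box, with $\bar u^k\ge0$.

*Step 2.* Find $w^k\in X\times\mathbb R^n$ satisfying (3) and (4).

*Step 3.* Let $r_k=\max\{\|H(w^k)\|_\infty,\ \|\min\{-G(w^k),\bar u^k/\rho_k\}\|_\infty\}$. If $k=1$ or $r_k\le\tau r_{k-1}$, set $\rho_{k+1}=\rho_k$. Otherwise set $\rho_{k+1}=\theta\rho_k$.

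---

For $N=\emptyset$, this is the method of [1] applied to (2), as in [21]. We read three formulas of [21] in their standard form. The residual $r_k$ includes all equality constraints, in particular $x*y=0$. The tolerance in (4) is relative to $\|(d,v)\|^2$. The measure $\Phi$ contains the positive part of $y-e$.

Let $\Delta$ bound $1/\rho_1$, all $\varepsilon_k$ and the absolute values of all estimates. Put $t_k=\mu^{e,k}/\rho_k$. The $y$-part of (3) reads

$$|\gamma_i^kx_i^k+\mu_i^{y,k}-\rho_kt_k|\le\varepsilon_k,\qquad\text{where }\gamma_i^k=\bar\gamma_i^k+\rho_kx_i^ky_i^k.\tag{5}$$

From the definition of $t_k$,

$$\sum_i(1-y_i^k)\le\alpha+t_k-\bar\mu^{e,k}/\rho_k,\quad\text{with equality if }t_k>0.\tag{6}$$

The bound $y_i\le1$ is unmarked exactly when

$$\sqrt{\rho_k}\,(1-y_i^k)>\varepsilon_k+\bar\mu_i^{y,k}/\sqrt{\rho_k}.\tag{7}$$

Part (a) of the next lemma is a uniform version of [18, Proposition 4.1]. The other parts are standard.

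**Lemma 3.** *Every sequence generated by Algorithm 1 has the following properties.*

(a) *$\{y^k\}$ and $\{t_k\}$ are bounded by a constant depending only on $n$ and $\Delta$.*

(b) *If $\{\rho_k\}$ is bounded, every accumulation point is feasible for (2).*

(c) *If $w^k\to w^*$ along a subsequence and $G_j(w^*)<0$, then $G_j\le0$ is eventually unmarked along that subsequence.*

*Proof.* (a) Omit $k$, and let constants depend only on $n$ and $\Delta$. By (5),

$$x_i^2y_i+x_i\bar\gamma_i/\rho+(y_i-1+\bar\mu^y_i/\rho)_+=t+O(1),$$

and $|x_i\bar\gamma_i/\rho|\le x_i^2+O(1)$. If some $y_i\le-1$, the left side is bounded above, so $t=O(1)$. Otherwise $t\le2n+O(1)$ by its definition. If $y_i\ge1$, the left side is at least $y_i-O(1)$. Hence all $y_i$ are bounded above, and (6) bounds them below.

(b) The test in Step 3 eventually always succeeds, so $r_k\to0$. The residual $r_k$ dominates $\|H(w^k)\|_\infty$ and $\|G(w^k)_+\|_\infty$.

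(c) We have $\bar u_j^k/\rho_k\to0$ along the subsequence. This is clear if $\rho_k\to\infty$, and otherwise it follows from $r_k\to0$. Thus $G_j(w^k)+\bar u_j^k/\rho_k\to G_j(w^*)<0$, whereas $\varepsilon_k/\sqrt{\rho_k}\to0$. □

By (a), each accumulation point of $\{x^k\}$ extends to one of $\{w^k\}$. The following result is the key to feasibility. It uses no CQ.

**Theorem 1.** *Let $(x^*,y^*)$ be an accumulation point of a sequence generated by Algorithm 1.*

(a) *If $\|x^*\|_0>\alpha$, the Carathéodory condition fails at $x^*$.*

(b) *If $\|x^*\|_0\le\alpha$, then $e^Ty^*\ge n-\alpha$, $y^*\le e$, $x^**y^*=0$ and $\nabla^XP(x^*)=0$. Moreover,*

$$d^TW(x^*)d+\|y^**d\|^2\ge0\quad\text{for all }d\text{ vanishing on }B(x^*).\tag{8}$$

*Proof.* If $\{\rho_k\}$ is bounded, the point is feasible. Then $\|x^*\|_0\le\alpha$, $\nabla P(x^*)=0$ and $W(x^*)\succeq0$, and we are done.

Suppose that $\rho_k\to\infty$. Write $(x,y)=(x^*,y^*)$ and $t=(n-\alpha-e^Ty)_+$. Along the convergent subsequence, eventually $B(x^k)\subset B(x)$. Dividing (3) by $\rho_k$ and taking limits gives

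$$x_i^2y_i+(y_i-1)_+=t\quad\text{for all }i,\tag{9}$$

$$\partial_iP(x)=-x_iy_i^2\quad(i\notin B(x)),\qquad\partial_iP(x)\ge0\quad(i\in B(x)).\tag{10}$$

We do the same with (4), using Lemma 3(c) and adding nonnegative squares where necessary. For every $v$ and every $d$ vanishing on $B(x)$, we get

$$d^TW(x)d+(e^Tv)^2+\sum_{i:\,y_i\ge1}v_i^2+\sum_i\big(y_i^2d_i^2+4x_iy_id_iv_i+x_i^2v_i^2\big)\ge0.\tag{11}$$

*Case $t=0$.* Equation (9) excludes $y_i>1$ and then gives $x*y=0$. Since $e^Ty\ge n-\alpha$, at least $n-\alpha$ entries of $y$ are positive, so $\|x\|_0\le\alpha$. Now (10) says that $\nabla^XP(x)=0$, and (11) with $v=0$ is (8).

*Case $t>0$.* Equation (9) forces $y_i>0$ for all $i$. By (10), $x_i\partial_iP(x)<0$ on $S(x)$, so (C1) fails.

The numbers $1-y_i$ are smaller than one and sum to $\alpha+t$. Hence there is a set $F$ of $\alpha+1$ indices with $y_i<1$. On $F$, equation (9) becomes $x_i^2y_i=t$. Thus $F\subset S(x)$ and $\|x\|_0>\alpha$.

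Let $d$ be supported in $F$ with $\nabla P(x)^Td=0$. Put $v_i=-2y_id_i/x_i$ on $F$ and $v_i=0$ elsewhere. Since $y_i/x_i=x_iy_i^2/t$ on $F$, relation (10) gives

$$e^Tv=-\frac2t\sum_{i\in F}x_iy_i^2d_i=\frac2t\,\nabla P(x)^Td=0.$$

Therefore (11) reduces to

$$0\le d^TW(x)d-3\sum_{i\in F}y_i^2d_i^2=d^TW(x)d+3\sum_{i\in F}\frac{\partial_iP(x)}{x_i}d_i^2,$$

and (C2) fails as well. □

To state the main result, we need two more ingredients. As in [9], we say that $\Phi$ satisfies the *GKL inequality* at a feasible point $w^*$ of (2) if

$$\Phi(w)\le\varphi(w)\|\nabla^X\Phi(w)\|\quad\text{for all }w\in X\times\mathbb R^n\text{ near }w^*,$$

where $\varphi(w)\to0$ as $w\to w^*$. This is automatic for polynomial $g$ and $h$. Indeed, $\Phi$ is then semialgebraic and continuous on the closed semialgebraic set $X\times\mathbb R^n$, so the Łojasiewicz inequality [12, Theorem 3.1] gives $\Phi^{\vartheta}\le C\|\nabla^X\Phi\|$ near $w^*$ for some $\vartheta\in(0,1)$.

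Given $x^*$, we also define, for $x$ near $x^*$,

$$R(x)=-\frac12\sum_{i\in S(x^*)}\frac1{x_i^2}.$$

**Theorem 2.** *Let $(x^*,y^*)$ be any accumulation point of a sequence generated by Algorithm 1.*

(a) *If $x^*$ satisfies the Carathéodory condition, then $\|x^*\|_0\le\alpha$ and $\nabla^XP(x^*)=0$. If, in addition, $P$ vanishes at its stationary points on $X$, then $(x^*,y^*)$ is feasible for (2). This additional property holds when the $g_j$ are convex, $h$ is affine and the system $g(x)\le0$, $h(x)=0$, $x\in X$ is consistent.*

(b) *If $x^*\in\Omega$ satisfies MPCaC-AM-regularity and MPCaC-WCR, then it is an MPCaC-WSONC point for $\beta f+(1-\beta)R$, for some $\beta\in[0,1]$.*

(c) *In (b), one can take $\beta=1$ if $\Phi$ satisfies the GKL inequality at $(x^*,y^*)$. That inequality holds if $g$ and $h$ are polynomial, and also if $\|x^*\|_0=\alpha$ and $x^*$ satisfies MPCaC-RCRCQ.*

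*Proof.* (a) The first two assertions follow from Theorem 1. In the convex case, $P$ is convex and its minimum on $X$ is zero.

(b) By Theorem 1(b), $w^*=(x^*,y^*)$ is feasible for (2). Work along a subsequence converging to $w^*$, and write $S=S(x^*)$. Then $y_i^k\to0$ for $i\in S$. For large $k$, the constraints $g_j\le0$, $j\notin I_g(x^*)$, and $y_i\le1$, $i\in S$, are unmarked, and $B(x^k)\cap S=\emptyset$. Hence (3) gives

$$\big[\nabla f(x^k)+\nabla g(x^k)\mu^k+\nabla h(x^k)\lambda^k\big]_i+\gamma_i^ky_i^k\to0,\qquad i\in S.\tag{12}$$

The components outside $S$ are absorbed by the free multiplier $\gamma$ of Lemma 1.

Let $d\in C^W(x^k,x^*)$, and let $v$ be supported on indices whose bounds $y_i\le1$ are unmarked. Writing $T_k=\nabla^2f(x^k)+D(x^k,\mu^k,\lambda^k)$, we get from (4)

$$d^TT_kd+2\sum_{i\in S}\gamma_i^kd_iv_i+\rho_k\|y^k*d+x^k*v\|^2+\rho_k(e^Tv)^2\ge-\varepsilon_k\|(d,v)\|^2.\tag{13}$$

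Suppose first that

$$\gamma_i^ky_i^k\to0\quad\text{and}\quad\rho_k(y_i^k)^2\to0,\qquad i\in S.\tag{14}$$

Then (12), (13) with $v=0$, and Lemma 1 give the assertion with $\beta=1$. This covers the case of bounded $\{\rho_k\}$.

Now let $\rho_k\to\infty$, so that $t_k\to0$. Passing to a further subsequence, assume that $c_k=\rho_kt_k^2\to c\in[0,\infty]$. For $i\in S$, relation (5) yields

$$\gamma_i^k=\frac{\rho_kt_k}{x_i^k}+O(1),\qquad y_i^k=\frac{t_k}{(x_i^k)^2}+O(1/\rho_k).$$

Consequently,

$$\gamma_i^ky_i^k=c_k(x_i^k)^{-3}+o(1),\qquad\rho_k(y_i^k)^2=c_k(x_i^k)^{-4}+o(1).\tag{15}$$

If $c=0$, then (14) holds.

Assume that $c>0$. Then $\rho_kt_k\to\infty$. For large $k$ we therefore have $y_i^k>0$ on $S$ and, by (6), $\sum_i(1-y_i^k)\ge\alpha+t_k/2$. The indices in $S$ contribute at most $\alpha$ to this sum. So some $\ell=\ell(k)\notin S$ satisfies $1-y_\ell^k\ge t_k/(2n)$. Since $\sqrt{\rho_k}\,t_k=\sqrt{c_k}$ stays away from zero, (7) shows that $y_\ell\le1$ is unmarked for large $k$.

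In (13), choose

$$v_i=-\frac{2y_i^kd_i}{x_i^k}\quad(i\in S),\qquad v_\ell=-\sum_{i\in S}v_i,$$

with all other entries zero. Then $e^Tv=0$ and $\|v\|=O(t_k)\|d\|$. Since $x_{\ell(k)}^k\to0$, we have $\rho_k(x_\ell^kv_\ell)^2=o(c_k)\|d\|^2$. Using (15), we obtain

$$d^TT_kd-3c_k\sum_{i\in S}(x_i^k)^{-4}d_i^2\ge-o(1+c_k)\|d\|^2,\tag{16}$$

uniformly in $d\in C^W(x^k,x^*)$.

For $i\in S$, we have $\partial_iR=x_i^{-3}$ and $\partial_i^2R=-3x_i^{-4}$. Insert (15) into (12), and divide (12) and (16) by $1+c_k$. Lemma 1 then applies to $\phi=\beta f+(1-\beta)R$, where $\beta=\lim 1/(1+c_k)$.

(c) It suffices to show that $c=0$ when $\rho_k\to\infty$. We use the argument of [9, 19]. The vectors $\nabla L_k(w^k)-\rho_k\nabla\Phi(w^k)$ are bounded, so by (3) the vectors $\rho_k\nabla^X\Phi(w^k)$ are bounded too. GKL gives $\rho_k\Phi(w^k)\to0$. As $t_k\le\sqrt{2\Phi(w^k)}+\Delta/\rho_k$, we conclude that $c_k\to0$.

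The polynomial case was discussed above. Suppose finally that $\|x^*\|_0=\alpha$ and that MPCaC-RCRCQ holds. We pass from an error bound to a gradient inequality, as in [5]. Write $I_0=I_0(x^*)$. Feasibility forces $y_i^*=1$ on $I_0$ and $y_i^*=0$ on $S$. Hence, for $w$ near $w^*$, the quantities $|x_i|$, $i\in I_0$, and $|y_i|$, $i\in S$, are $O(\sqrt{\Phi(w)})$. So is

$$\sum_{i\in I_0}|1-y_i|=(n-\alpha-e^Ty)+\sum_{i\in S}y_i+2\sum_{i\in I_0}(y_i-1)_+.$$

For a $C^2$ system satisfying RCRCQ at a solution, the distance to the solution set is locally bounded by a multiple of the constraint violation [22, 7]. Apply this to the system $g\le0$, $h=0$, $x_i=0$ ($i\in I_0$), and let $\bar x$ be a solution nearest to $x$. Then $\bar w=(\bar x,y^*)$ is feasible for (2), and $\|w-\bar w\|=O(\sqrt{\Phi(w)})$.

The vector $x-\bar x$ vanishes on $B(x)$. Expanding $G$ and $H$ at $w$ therefore gives

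$$\nabla^X\Phi(w)^T(w-\bar w)=\nabla\Phi(w)^T(w-\bar w)\ge2\Phi(w)-O\big(\Phi(w)^{3/2}\big)\ge\Phi(w)$$

near $w^*$. This yields GKL with $\varphi(w)=\|w-\bar w\|$. □

**Remark 1.** Parts (b) and (c) contain [21, Theorem 6]. The proof given there asserts that the computed multipliers have a bounded subsequence, which can fail. Take $n=2$, $\alpha=1$, $f=x_1$, $h=x_1^2$ and zero estimates. The points $x^k=(-(2\rho_k)^{-1/3},0)$, $y^k=(0,1)$ minimize $L_k$ globally, and $\rho_k\to\infty$ by Lemma 3(b). MPCaC-RCRCQ and GKL hold at the limit, yet $\lambda^k=\rho_k(x_1^k)^2\to\infty$. Lemma 1 avoids this step.

For two common classes of constraints, no hypothesis on the accumulation point remains.

**Corollary 1.** *In each of the following cases, every accumulation point of a sequence $\{x^k\}$ generated by Algorithm 1 is feasible and is an MPCaC-WSONC point:*

(a) *$g$ and $h$ are affine of linear rank at most $\alpha$, and the system $g(x)\le0$, $h(x)=0$, $x\in X$ is consistent;*

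(b) *$N=\emptyset$ and the only constraint besides cardinality is $h(x)=x^TMx-1=0$, where $M\succeq0$ has unit diagonal.*

*In case (a), if $f$ is a strongly convex quadratic, then $\{x^k\}$ is also bounded.*

*Proof.* (a) Affine constraints satisfy MPCaC-RCRCQ at all feasible points. Apply Lemma 2(c) and Theorem 2.

(b) Here $\nabla P(x)=2h(x)Mx$. If $h(x)\ge0$, then $x\ne0$ and $x^T\nabla P(x)\ge0$, so (C1) holds. If $h(x)<0$, Lemma 2(b) applies. By Theorem 1, $h(x^*)Mx^*=0$.

If $h(x^*)\ne0$, then $Mx^*=0$ and $W(x^*)=-2M$. Some $y_i^*$ lies in $(0,1]$, and $d=e_i$ contradicts (8). Thus $x^*$ is feasible. Since $(x^*)^TMx^*=1$, the vectors $Mx^*$ and $e_i$, $i\in I_0(x^*)$, are linearly independent. So MPCaC-RCRCQ holds and Theorem 2(c) applies.

For the last assertion, put $\pi^k=(\mu^k,\lambda^k,\gamma^k)/\rho_k$. Multiply the $x$-part of (3) by $x^k$, which vanishes on $B(x^k)$. We have $\nabla g^Tx^k=g(x^k)-g(0)$ and $(\mu^k)^Tg(x^k)=(\mu^k)^T(\mu^k-\bar\mu^k)/\rho_k$, with similar identities for the equalities. Hence, for some constant $C$,

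$$\rho_k\big(\|\pi^k\|^2-C\|\pi^k\|\big)\le\varepsilon_k\|x^k\|_1-\nabla f(x^k)^Tx^k.$$

The right side is bounded above. So $\pi^k$, $g(x^k)_+$ and $h(x^k)$ are bounded.

Suppose that $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to d$ along a subsequence. Then $\nabla h^Td=0$ and $\nabla g^Td\le0$. For large $k$, we have $\mu_j^k=0$ whenever $\nabla g_j^Td<0$, and $x_i^kd_i>0$ whenever $d_i\ne0$. Multiplying the $x$-part of (3) by $d$ and using Lemma 3(a) gives

$$\nabla f(x^k)^Td=-\rho_k\sum_i(y_i^k)^2x_i^kd_i+O(1)\le O(1).$$

This contradicts $\nabla f(x^k)^Td/\|x^k\|\to d^T\nabla^2f\,d>0$. □

Case (a) covers subset selection in regression. For $\alpha\ge2$, it also covers long-only portfolio selection with a budget equation and an attainable return target. Case (b) covers sparse principal component analysis with one component.

The argument of Theorem 1 also gives an estimate at each iteration.

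**Theorem 3.** *Suppose that the constraints have linear rank at most $\alpha$. Let $x^k$ be an iterate of Algorithm 1, and let $\kappa$ bound $\|x^k\|$, $\|\nabla f(x^k)\|$ and $\|\nabla^2f(x^k)\|$. Then*

$$\operatorname{dist}\big(x^k,\{x\mid\|x\|_0\le\alpha\}\big)\le C\rho_k^{-1/4},$$

*where $C$ depends only on $n$, $\Delta$ and $\kappa$.*

*Proof.* Omit $k$, and let all constants depend only on $n$, $\Delta$ and $\kappa$. By (5),

$$x_i^2y_i+\mu_i^y/\rho=t+O(1/\rho).\tag{17}$$

We first show that $\rho t^2=O(1)$. We may assume that $\rho t^2$ exceeds a suitably large constant. Since $t=O(1)$, both $\rho$ and $\rho t$ are then as large as we need. In particular, the right side of (17) lies in $[t/2,2t]$.

If $y_i\le0$, then $\mu_i^y=0$, which contradicts (17). So all $y_i$ are positive. By (6), $\sum_i(1-y_i)\ge\alpha+t/2$. Let $F$ index the $\alpha+1$ smallest entries of $y$. The $\alpha$ largest terms of the sum total less than $\alpha$, so $1-y_i\ge t/(2n)$ on $F$. By (7), the corresponding bounds are unmarked. Thus, for $i\in F$,

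$$t/2\le x_i^2y_i\le2t,\qquad x_i^2\ge t/2,\qquad y_i\ge\frac{t}{2\kappa^2},\qquad\gamma_ix_i=\rho t+O(1)\ge\rho t/2.$$

Take a unit vector $d\in\ker A$ supported in $F$. Put $v_i=-y_id_i/x_i$ on $F$ and $v_i=0$ elsewhere, and let $a=\|y*d\|$. Then $y*d+x*v=0$, $a\ge t/(2\kappa^2)$, $\|v\|^2\le2a^2/t$, and

$$2\sum_i\gamma_id_iv_i=-2\sum_{i\in F}\frac{\gamma_ix_i}{x_i^2y_i}\,y_i^2d_i^2\le-\frac{\rho a^2}{2}.$$

The first and second derivatives of $g$ and $h$ along $d$ vanish. Hence (3) gives $\sum_i\gamma_iy_id_i=O(1)$, and

$$\rho t\,e^Tv=\sum_i\gamma_ix_iv_i+O(\|v\|)=-\sum_i\gamma_iy_id_i+O(\|v\|)=O(1+\|v\|).$$

As $\rho t^2\ge1$, it follows that $\rho(e^Tv)^2=O(1+\|v\|^2)$. Condition (4) now yields

$$\rho a^2/2\le O(1+\|v\|^2)\le O(1)+O(a^2/t).$$

Since $\rho t$ is large, the last term can be absorbed on the left. So $\rho a^2=O(1)$, and therefore $\rho t^2=O(1)$.

Let $s$ be the $(\alpha+1)$-th largest of the $|x_i|$. We may assume $s>0$. Let $t'=t+C_1/\rho$ be an upper bound for the right side of (17), with $C_1\ge0$. Then $y_i\le1+t'$ for all $i$, and $y_i\le t'/s^2$ whenever $|x_i|\ge s$. By (6),

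$$n-\alpha-t'\le e^Ty\le(\alpha+1)t'/s^2+(n-\alpha-1)(1+t').$$

Hence $s^2\le n(1+\kappa^2)t'=O(\rho^{-1/2})$. The distance in the statement is at most $\sqrt n\,s$. □

## 4 Strength of the convergence results

We first show that feasibility is an effect of the second-order test.

**Example 1.** Let $n=2$, $\alpha=1$, $N=\emptyset$, $f(x)=\|x-e\|^2$ and $h(x)=x_1+x_2-19/9$. Take all estimates equal to zero, so that $L_k=f+\rho_k\Phi$. At $x=(1,1)$, $y=(\frac13,\frac13)$, both $\nabla f$ and $\nabla\Phi$ vanish. A method that requires only (3) can stay at this infeasible point forever. By Corollary 1, every sequence of Algorithm 1 is bounded and has only feasible accumulation points. □

Next, the rank bound cannot be relaxed, even if (1) is known to be feasible. The following theorem applies to almost every $p\times n$ matrix with $2\le p<n$.

**Theorem 4.** *Let the columns of $A\in\mathbb R^{p\times n}$ be linearly dependent but pairwise linearly independent. Consider (1) with $N=\emptyset$, no inequalities and $h(x)=Ax-b$. The following are equivalent:*

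(i) *$\operatorname{rank}A\le\alpha$;*

(ii) *for every $f$ and every $b$ such that $\Omega\ne\emptyset$, all accumulation points of all runs of Algorithm 1 are feasible.*

*More precisely, if (i) fails, there is $b$ with $\Omega\ne\emptyset$ such that, for every $f$ and all sufficiently large $\rho_1$, the method can generate a bounded sequence of local minimizers of the subproblems whose accumulation points all violate the cardinality constraint.*

*Proof.* Corollary 1 shows that (i) implies (ii). Suppose that $\operatorname{rank}A>\alpha$.

Choose a basis among the columns, and a column $Ae_j$ outside it. Write $Ae_j=\sum_{i\in E}z_iAe_i$, where $E$ consists of basic indices and all $z_i\ne0$. Pairwise independence gives $|E|\ge2$. Choose a set $T$ of $\max\{0,\alpha+1-|E|\}\le\alpha-1$ further basic indices. Put $z_i=1$ on $T$ and $z_i=0$ outside $J=E\cup T$.

The columns indexed by $J$ are independent, and $q=|J|$ satisfies $\alpha<q<n$. Also $Az=A(e_j+\sum_{i\in T}e_i)$. So the problem with $b=\sigma Az$ is feasible for every $\sigma>0$.

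Introduce variables $(\xi,\eta)$ by

$$x=\sigma z+\xi,\qquad y_i=\eta_i/(\sigma z_i)\quad(i\in J),\qquad y_i=\eta_i\quad(i\notin J).$$

As $\sigma\to\infty$, the function $2\Phi$ converges uniformly on compact sets to

$$\Psi(\xi,\eta)=\|A\xi\|^2+\sum_{i\in J}\eta_i^2+\sum_{i\notin J}\xi_i^2\eta_i^2+\Big(n-\alpha-\sum_{i\notin J}\eta_i\Big)_+^2+\sum_{i\notin J}(\eta_i-1)_+^2.$$

The $n-q+1$ arguments of the positive parts sum to $q-\alpha>0$. The last two terms therefore have minimal sum exactly when

$$\eta_i=1+\frac{q-\alpha}{n-q+1},\qquad i\notin J.$$

For these values, the first three terms vanish exactly when $\eta_i=0$ on $J$ and $\xi=0$. Thus $\Psi$ has a unique global minimizer.

Take the closed unit ball around this minimizer, and let $\mathcal U$ be its image in the variables $(x,y)$. Fix $\sigma$ so large that $x_i\ne0$ throughout $\mathcal U$ for all $i\in J$, and that $\Phi$ is smaller at the center of $\mathcal U$ than its minimum on the boundary.

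On $\mathcal U$ we have $L_k/\rho_k=\Phi+O(1/\rho_k)$, uniformly in the estimates. If $\rho_1$ is large, each $L_k$ therefore attains its minimum over $\mathcal U$ at an interior point $w^k$. This point satisfies (3).

To check (4), replace each term $(\cdot)_+^2$ of $L_k$ by $(\cdot)^2$ if its argument is nonnegative at $w^k$, and delete it otherwise. The resulting $C^2$ function majorizes $L_k$ near $w^k$ and agrees with it at $w^k$. Its Hessian at $w^k$ is thus positive semidefinite. The form $Q_k$ is that Hessian form plus nonnegative squares, so (4) holds.

All accumulation points lie in $\mathcal U$, where $\|x\|_0\ge q>\alpha$. □

The last example shows that the function $R$ in Theorem 2(b) does occur, and that the exponent in Theorem 3 is optimal.

**Example 2.** Let $n=3$, $\alpha=2$, $N=\emptyset$, and

$$f(x)=\tfrac32\big(x_1-\tfrac43\big)^2,\qquad h(x)=3\big(x_3-\omega(x_2)\big).$$

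The constraint has linear rank at most two. Take zero estimates, $\tau=\frac12$ and $\theta=10$. For $k\ge1$, define

$$\rho_k=10^{k+2},\qquad t_k=\rho_k^{-1/2},\qquad s_k=1-(2+k^2)t_k,\qquad b_k=\sqrt{t_k/s_k},$$

$$x^k=(1,\ 1/k,\ b_k),\qquad y^k=(t_k,\ k^2t_k,\ s_k).$$

The sequence $s_k$ is increasing and lies in $(0.9,1)$. Choose $\omega$ with

$$\omega(1/k)=b_k(1+s_k^2/9),\qquad\omega'(1/k)=-k^3b_k^3,\qquad\omega''(1/k)=\frac{9k^6b_k^6+3k^4t_k^2}{b_ks_k^2}.$$

These values decay faster than any power of $1/k$. To construct $\omega$, multiply the corresponding Taylor quadratics by rescaled copies of one smooth cutoff. Let the $k$-th copy equal one near $1/k$ and vanish beyond distance $1/(4(k+1)^2)$ from it. The supports are disjoint, and the sum is a $C^\infty$ function with $\omega(0)=0$.

We have $1-e^Ty^k=t_k=(x_i^k)^2y_i^k$ for each $i$, and $h(x^k)=-b_ks_k^2/3$. Substitution gives $\nabla L_k(w^k)=0$. Using $y_i^2d_i^2+4x_iy_id_iv_i+x_i^2v_i^2\ge-3y_i^2d_i^2$, we also find

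$$\frac{Q_k(d,v)}{\rho_k}\ge3t_k^2d_1^2+b_ks_k^2\,\omega''(1/k)\,d_2^2+9\big(d_3+k^3b_k^3d_2\big)^2-3\|y^k*d\|^2\ge0.$$

The last step uses $9(d_3+k^3b_k^3d_2)^2\ge\frac92d_3^2-9k^6b_k^6d_2^2$.

The residual is $r_k=\sqrt{t_ks_k}$, so $r_{k+1}/r_k>10^{-1/4}>\tau$. Hence this sequence, with its first term repeated once, is a run of Algorithm 1.

Its limit $x^*=(1,0,0)$ is feasible. It satisfies MPCaC-RCRCQ, because $\{\nabla h(x),e_2,e_3\}$ always has rank two. It is not M-stationary, since $\partial_1f(x^*)=-1$. It is, however, an MPCaC-WSONC point for $\frac12f+\frac12R$. So GKL cannot simply be deleted when $\|x^*\|_0<\alpha$.

Finally, the distance from $x^k$ to the 2-sparse vectors is $b_k$, and $b_k\rho_k^{1/4}\to1$. □

## 5 Conclusions

Under the Carathéodory condition, the curvature test of the second-order AL method enforces the cardinality constraint at accumulation points. For consistent linear constraints of rank at most $\alpha$, this gives feasibility and MPCaC-WSONC without any hypothesis on the accumulation point. The rank bound is exact for matrices with dependent but pairwise independent columns. At feasible points of general problems, AM-regularity and weak constant rank suffice under GKL. Without GKL, they give second-order stationarity for a convex combination of $f$ and $R$.

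Theorem 4 shows that the feasibility guarantee does not extend to the usual compressed sensing regime, in which the rank exceeds $\alpha$. It would be useful to know what can be recovered there by keeping the linear constraints on $y$ in the subproblems. Another question is whether regularization methods such as that of [14] have a comparable guarantee.
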